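\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\rb}{{\bar r}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dfh}{\widehat{df}}
\def\t{^\top}

\begin{document}

\title{On the Degrees of Freedom of Reduced-rank Estimators with a Selected Rank and Unknown Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the covariance penalty of reduced rank estimators in Gaussian multivariate regression. For spherical errors this is the error variance times the degrees of freedom. The exact unbiased formula of Mukherjee, Chen, Wang and Zhu requires spherical errors and a rank or tuning parameter fixed in advance. We remove both requirements. Our estimator is exactly unbiased for every coefficient matrix and every error covariance matrix. It applies when the rank is chosen by GCV, $C_p$ or BIC, although the fit then has jumps. We also give necessary and sufficient conditions for an unbiased estimator to exist. For these selection rules, with $n$ observations, design $X$ and $q$ responses, one exists if and only if $n\ge\mathrm{rank}(X)+q$. For spherical errors of unknown variance, $n>\mathrm{rank}(X)$ suffices and the cost of rank selection is an explicit finite sum. A second construction covers Anderson's maximum likelihood estimator with any rank rule based on the canonical correlations.
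\end{abstract}

\section{Introduction}

Multivariate linear regression predicts $q$ responses from a common set of $p$ predictors. With $n$ observations, a fixed $n\times p$ design $X$ and a $p\times q$ coefficient matrix $B$, the model is
\begin{equation}\label{model}
Y=XB+E,
\end{equation}
where the rows of $E$ are independent $N_q(0,\Sigma)$ vectors. Both $B$ and the positive definite matrix $\Sigma$ are unknown. We call the errors \emph{spherical} if $\Sigma=\sigma^2I$.

Reduced rank regression \citep{And51,Ize75} shares information among the responses by restricting the rank of $B$. Under the Frobenius criterion it truncates the singular value decomposition of the least squares fit. The rank is seldom known. It is usually selected by generalized cross-validation (GCV), by an information criterion, or by a penalty involving an estimated noise level \citep{BSW11,Gir11}.

\citet{MCWZ} obtained a closed-form unbiased estimator of the degrees of freedom at each fixed rank, and more generally for fixed rules that shrink the singular values. They then used it in GCV, $C_p$ and BIC to select the rank. Their theorem does not assess the fit that results, because the selected rank depends on the data and the fit jumps wherever that rank changes. The theorem also assumes spherical errors, whereas the responses in \eqref{model} are typically correlated.

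In this paper we give an exactly unbiased estimator that accounts for rank selection and for an arbitrary unknown $\Sigma$. It uses no sample splitting or added noise, so it assesses the fit actually computed from the full data. To our knowledge, no exact result was available after selection by these criteria, even for spherical errors. We also determine which members of a broad class of reduced rank estimators admit an unbiased estimator at all. The answer involves the direction of their jumps and a sharp threshold at $n=\mathrm{rank}(X)+q$.

Section \ref{sec:df} reviews degrees of freedom and earlier work, and Section \ref{sec:class} defines the class of estimators. Section \ref{sec:deriv} reduces the problem to estimating one matrix-valued function. The main results are Theorem \ref{th:main} in Section \ref{sec:est}, which gives the estimator, and its converse, Theorem \ref{th:iff} in Section \ref{sec:exist}. Section \ref{sec:ml} treats the maximum likelihood estimator, and Section \ref{sec:end} concludes.

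\section{Degrees of freedom}\label{sec:df}

The \emph{covariance penalty} of a fit $\tilde Y$ is
\[
\omega=\sum_{i,j}\mathrm{cov}(\tilde y_{ij},y_{ij})=\E\langle\tilde Y,Y-XB\rangle .
\]
Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. If $Y'$ is an independent copy of $Y$, then \citep{Efr04}
\[
\E\|Y'-\tilde Y\|^2=\E\|Y-\tilde Y\|^2+2\omega .
\]
Unbiased estimation of prediction error is therefore equivalent to unbiased estimation of $\omega$. For spherical errors $\omega=\sigma^2df$, where $df$ is the degrees of freedom. Our target is $\omega$, since it remains meaningful for general $\Sigma$ and is the quantity needed when the noise level is unknown. An \emph{unbiased estimator} is a statistic that is integrable, with mean $\omega$, at every parameter value of the model considered.

For spherical errors and a weakly differentiable fit with integrable derivatives, the divergence is unbiased for $df$ \citep{Ste81}. Divergences of singular value estimators were computed by \citet{MCWZ} and \citet{CST13}. \citet{Han18} pointed out that differentiability almost everywhere is not enough. He completed the proof for fixed rank and for smooth monotone shrinkage, and showed that hard thresholding is not covered. \citet{MW20} found the missing term for hard thresholding, which involves the unknown densities of the singular values. The general formulae of \citet{Tib15} and \citet{MH18} for discontinuous fits likewise contain boundary terms that depend on the unknown mean. \citet{TR19} studied the bias caused by tuning. Perturbation methods \citep{Ye98,Tia20} give approximately unbiased corrections. Recently \citet{YWY26} obtained unbiasedness for a smoothed threshold held fixed, and noted that this does not extend to a selected threshold.

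We borrow two ideas. The first is the matrix version of the divergence, used by \citet{MS22} and, for orthogonally invariant estimators, by \citet{Mat23}. The second is to produce an unknown factor $\sigma^2$ by integrating over the residual sum of squares. This rests on the chi-square identity of \citet{EM76}, and was applied to continuous estimators of James--Stein type by \citet{WCZ03} and \citet{Har07}. We use that integration to absorb jumps. The main work is to construct its analogue for an unknown matrix $\Sigma$ and to find exactly when it exists.

\section{A class of reduced rank estimators}\label{sec:class}

Write
\[
m=\mathrm{rank}(X),\qquad \nu=n-m,\qquad N=\nu q,\qquad \rb=\min(m,q),
\]
and assume $m,\nu\ge1$. Let $\Pi$ be the projection onto the column space of $X$, and let $\widehat Y=\Pi Y$. Almost surely, the nonzero singular values of $\widehat Y$ form a vector
\[
d\in\W=\{d\in\R^{\rb}:d_1>\dots>d_{\rb}>0\}.
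\]
Extend the right singular vectors to an orthonormal basis $v_1,\dots,v_q$, and set $d_l=0$ for $l>\rb$. Define
\[
S=(Y-\widehat Y)\t(Y-\widehat Y),\qquad T=\tr S,\qquad \hat\sigma^2=T/N .
\]
We consider the fits
\begin{equation}\label{class}
\tilde Y=\widehat Y\sum_{k=1}^{\rb}s_k(d,T)\,v_kv_k\t ,
\end{equation}
where the weights $s_k:\W\times(0,\infty)\to[0,1]$ are Borel functions. In the class of \citet{MCWZ}, $s_k$ depends on $d_k$ alone. For the fixed rank weights $s_k=1(k\le r)$, their estimator of $df$ is
\begin{equation}\label{old}
\dfh(r)=\max(m,q)\,r+\sum_{k=1}^r\sum_{l=r+1}^{\rb}\frac{d_k^2+d_l^2}{d_k^2-d_l^2}.
\end{equation}

The class \eqref{class} also contains rank selection. Let $\rho_r=\sum_{k>r}d_k^2$, and let $e_r$ be either $\dfh(r)$ or the parameter count $r(m+q-r)$. Take $s_k=1(k\le\hat r)$, where $\hat r=\hat r(d,T)$ is the smallest minimizer over $0\le r\le\rb$ of one of
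\begin{equation}\label{crit}
\frac{T+\rho_r}{(nq-e_r)^2},\qquad
\rho_r+2e_r\hat\sigma^2,\qquad
(T+\rho_r)(nq)^{e_r/(nq)},\qquad
\rho_r+\lambda r\hat\sigma^2 ,
\end{equation}
with $\lambda>0$ fixed. Up to increasing transformations these are GCV, $C_p$, BIC, and the criterion of \citet{BSW11} with estimated variance.

Our only regularity assumption is a bound on variation. Write $\partial_k=\partial/\partial d_k$ and $|\mathcal T|$ for Lebesgue measure. The letters $C,c$ denote positive constants that may change from line to line.

\begin{itemize}
\item[(A)] For each $k$, the distribution $\mu_k=d_k\partial_ks_k$ on $\W\times(0,\infty)$ is a signed Radon measure, and
\[
|\mu_k|(\{d_1\le y\}\times\mathcal T)\le C(1+y)^C|\mathcal T|
\]
for all $y>0$ and all Borel sets $\mathcal T\subset(0,\infty)$.
\end{itemize}

\noindent By Fubini's theorem, (A) holds if $s_k$ or $d_ks_k$, as a function of $d_k$, has a uniformly bounded number of monotone pieces. Jumps are allowed. Their direction will matter, in the following sense.

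\begin{defn}
A signed Radon measure $\mu$ on $\W\times(0,\infty)$ is \emph{transversal} if $|\mu|(\mathcal N\times(0,\infty))=0$ for every Borel set $\mathcal N\subset\W$ of Lebesgue measure zero. It then disintegrates as $\mu(d;\dd t)$ times Lebesgue measure in $d$.
\end{defn}

\noindent Smooth weights give transversal measures, and so do jumps across a smooth graph $t=\tau(d)$. For example, $\mu_k$ is transversal for $s_k=1(d_k>\lambda\hat\sigma)$, but not for $s_k=1(d_k>\lambda)$.

\section{Degrees of freedom of reduced rank estimators}\label{sec:deriv}

Let $(O_1,O_2)$ be an orthogonal matrix with $O_1O_1\t=\Pi$. Then $H=O_1\t Y$ and $R=O_2\t Y$ are independent, and each has independent Gaussian rows with covariance $\Sigma$. The mean $\Theta=O_1\t XB$ of $H$ ranges over $\R^{m\times q}$. The $\nu\times q$ matrix $R$ has mean zero, and $S=R\t R$. The matrices $H$ and $\widehat Y$ have the same $d_k$ and $v_k$.

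Let $\Omega$ be the open set of matrices $H$ with $d\in\W$. For bounded Borel functions $g_1,\dots,g_{\rb}$ on $\W$, define
\[
F_g(H)=\sum_{k=1}^{\rb}g_k(d)Hv_kv_k\t ,\qquad
C_k=m\,v_kv_k\t+\sum_{\substack{l=1\\ l\ne k}}^q\frac{d_l^2\,v_kv_k\t+d_k^2\,v_lv_l\t}{d_k^2-d_l^2}.
\]

\begin{prop}\label{pr:stein}
For every symmetric $q\times q$ matrix $A$, as distributions on $\Omega$,
\begin{equation}\label{div}
\dv(F_gA)=\sum_{k=1}^{\rb}\bigl\{g_k\tr(C_kA)+(d_k\partial_kg_k)\,v_k\t Av_k\bigr\}.
\end{equation}
If for $A=\Sigma$ this distribution is a function with finite absolute expectation, then $\E\langle F_g,H-\Theta\rangle=\E\dv(F_g\Sigma)$. Also $\E\|C_k\|<\infty$.
\end{prop}

\noindent Taking $A=I$ recovers the formulae of \citet{MCWZ}. In particular $\sum_{k\le r}\tr C_k=\dfh(r)$, because the terms with $k,l\le r$ cancel in pairs.

Let $f_\Sigma$ be the density of $T$. By independence of $H$ and $T$,
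\begin{equation}\label{avg}
\omega=\E\langle F_g,H-\Theta\rangle,\qquad g_k(d)=\int s_k(d,t)f_\Sigma(t)\,\dd t .
\end{equation}
If (A) holds and every $\mu_k$ is transversal, Proposition \ref{pr:stein} gives
\begin{equation}\label{rep}
\omega=\E\sum_{k=1}^{\rb}\left[\int s_k(d,t)\tr\{C_k\,\Sigma f_\Sigma(t)\}\,\dd t+\int v_k\t\{\Sigma f_\Sigma(t)\}v_k\;\mu_k(d;\dd t)\right].
\end{equation}
Inside the expectation, the unknown parameters appear only through $\Sigma f_\Sigma(t)$. Two tasks remain:
\begin{enumerate}
\item Estimate $\Sigma f_\Sigma(t)$ without bias from $S$, and substitute in \eqref{rep}.
\item Show that the conditions needed for this are necessary for any unbiased estimator of $\omega$.
\end{enumerate}
The next two sections take these in turn. Proofs not given in the text are in the Appendix.

\section{Proposed estimator}\label{sec:est}

Suppose $\nu\ge q$. On the space of symmetric $q\times q$ matrices $S=(s_{jl})$, let
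\[
w(S)=\frac{(\det S)^{(\nu-q-1)/2}}{\Gamma_q(\nu/2)}\,1(S\succ0),\qquad
D=\Bigl(\frac{1+\delta_{jl}}2\frac{\partial}{\partial s_{jl}}\Bigr)_{j,l\le q},
\]
where $\Gamma_q$ is the multivariate gamma function. With $K=\Sigma^{-1}/2$, the Wishart density of $S$ is $(\det K)^{\nu/2}e^{-\tr KS}w(S)$. Let $Z_0$ be uniform on the unit sphere of $\R^{2\times q}$. For real $x$, define
\begin{equation}\label{kernel}
\begin{gathered}
\Phi(x,S)=1(x>0)\frac{x^{q-1}}{(q-1)!}\,\E_{Z_0}w(S-xZ_0\t Z_0),\\
U=\adj(D+I\partial_x)\,\Phi,\qquad M(x,S)=\frac{U(x,S)}{2w(S)} .
\end{gathered}
\end{equation}
Here $\adj$ is the adjugate, so $\adj(D+I\partial_x)$ is a matrix of differential operators of order $q-1$. At first $U$ is only a distribution, supported in $\{S\succeq0,\ 0\le x\le\tr S\}$. We must show that the differentiation produces a function.

\begin{thm}\label{th:kernel}
Let $\nu\ge q$. Then $U$ is a locally integrable function. Off an algebraic hypersurface, the derivatives in \eqref{kernel} can be taken pointwise. For every $\Sigma\succ0$,
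\[
\int_0^\infty\E\|M(T-t,S)\|\,\dd t<\infty,\qquad
\E M(T-t,S)=\Sigma f_\Sigma(t)\quad\text{for almost every }t>0 .
\]
\end{thm}

\noindent The kernel depends only on $\nu$ and $q$, so it serves the whole class \eqref{class}. We say that the weights are \emph{free of $T$} if they agree almost everywhere with functions of $d$ alone.

\begin{thm}\label{th:main}
Consider a fit \eqref{class} satisfying (A).
\begin{enumerate}
\item[(a)] If $\nu\ge q$ and every $\mu_k$ is transversal, then
\begin{equation}\label{main}
\widehat\omega=\sum_{k=1}^{\rb}\left[\int_0^Ts_k(d,t)\tr\{C_kM(T-t,S)\}\,\dd t+\int_0^Tv_k\t M(T-t,S)v_k\;\mu_k(d;\dd t)\right]
\end{equation}
is unbiased for $\omega$ for all $B$ and all $\Sigma\succ0$.
\item[(b)] If the weights are free of $T$ and every $\mu_k$ is transversal, then for any $\nu\ge1$ the same holds for
\[
\widehat\omega=\frac1\nu\sum_{k=1}^{\rb}\bigl\{s_k\tr(C_kS)+(d_k\partial_ks_k)\,v_k\t Sv_k\bigr\}.
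\]
\item[(c)] If the errors are spherical and $\sum_k\mu_k$ is transversal, then for any $\nu\ge1$,
\begin{equation}\label{sph}
\widehat\omega=\hat\sigma^2\sum_{k=1}^{\rb}\bigl\{\bar s_k\tr C_k+d_k\partial_k\bar s_k\bigr\},\qquad
\bar s_k=\frac N2\int_0^1s_k(d,Tu)\,u^{N/2-1}\dd u,
\end{equation}
is unbiased for all $B$ and $\sigma^2$. Here the distribution $\sum_kd_k\partial_k\bar s_k$, taken at fixed $T$, is a function.
\end{enumerate}
\end{thm}

\noindent Part (c) says that the formula of \citet{MCWZ} remains valid after selection, provided it is applied to the averaged weights $\bar s_k$. For weights free of $T$ we have $\bar s_k=s_k$, and \eqref{sph} is $\hat\sigma^2$ times their estimator. Each estimator in the theorem is a function of the complete sufficient statistic of its model. It is therefore best among unbiased estimators under every convex loss.

The formulae simplify for the criteria \eqref{crit}. With $t$ in place of $T$, each criterion is a line $\alpha_r(d)t+\beta_r(d)$. Let $\tau_j>0$ be the breakpoints of the lower envelope of these lines. At $\tau_j$ the selected rank drops from some $r_j^-$ to some $r_j^+<r_j^-$, and
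\[
\tau_j=\frac{\beta_{r_j^+}-\beta_{r_j^-}}{\alpha_{r_j^-}-\alpha_{r_j^+}} .
\]
Below, $\partial_k\tau_j$ is the derivative of this ratio with the two ranks held fixed.

\begin{cor}\label{co:select}
Each rule in \eqref{crit} satisfies (A), and every $\mu_k$ is transversal. For $\nu\ge q$ and arbitrary $\Sigma$, an unbiased estimator of $\omega$ is
\[
\int_0^T\sum_{k\le\hat r(d,t)}\tr\{C_kM(T-t,S)\}\,\dd t
+\sum_{\tau_j<T}\ \sum_{k=r_j^++1}^{r_j^-}d_k(\partial_k\tau_j)\,v_k\t M(T-\tau_j,S)v_k .
\]
For $\nu\ge1$ and spherical errors, an unbiased estimator of $\omega$ is
\begin{equation}\label{closed}
\hat\sigma^2\dfh(\hat r)+\hat\sigma^2\sum_{\tau_j<T}\Bigl(\frac{\tau_j}T\Bigr)^{N/2}
\Biggl\{\dfh(r_j^-)-\dfh(r_j^+)+\frac N2\sum_{k=r_j^++1}^{r_j^-}d_k\,\partial_k\log\tau_j\Biggr\}.
\end{equation}
\end{cor}

\noindent The first term of \eqref{closed} inserts the selected rank in \eqref{old}. The sum is the cost of selection. It has one term for each larger rank that would have been chosen with a smaller residual sum of squares.

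A small case can be checked by hand. Take $m=q=1$, $\nu=2$, $B=0$ and $\sigma=1$. Then $C_p$ keeps the predictor when $H^2>T$, and $P(T>t)=e^{-t/2}$. Thus
\[
\omega=\E\{H^2\,1(T<H^2)\}=1-2^{-3/2}\approx0.646 .
\]
The first term of \eqref{closed} has mean $1-2^{-1/2}-2^{-5/2}\approx0.116$. The second is $\frac32H^2\,1(T>H^2)$, with mean $3\cdot2^{-5/2}\approx0.530$. The two means add up to $\omega$.

\section{Existence of an unbiased estimator}\label{sec:exist}

We now show that Theorem \ref{th:main} covers every case in which unbiased estimation is possible.

\begin{thm}\label{th:iff}
Consider a fit \eqref{class} satisfying (A).
\begin{enumerate}
\item[(a)] An estimator of $\omega$ that is unbiased for all $B$ and all $\Sigma\succ0$ exists if and only if both of the following hold: every $\mu_k$ is transversal; and either $\nu\ge q$ or the weights are free of $T$.
\item[(b)] In the spherical model with unknown $\sigma^2$, one exists if and only if $\sum_k\mu_k$ is transversal.
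\end{enumerate}
In particular, for each rule in \eqref{crit} and unknown $\Sigma$, prediction error has an unbiased estimator if and only if $n\ge\mathrm{rank}(X)+q$.
\end{thm}

\noindent The threshold comes from the following fact about the residuals.

\begin{prop}\label{pr:no}
Let $1\le\nu<q$. Let $\gamma$ be a bounded Borel function from $(0,\infty)$ to the symmetric $q\times q$ matrices, and put $h(\Sigma)=\E_\Sigma\gamma(T)$. If $\tr\{\Sigma h(\Sigma)\}$ has an unbiased estimator based on $R$, then $\gamma$ is constant almost everywhere.
\end{prop}

\begin{proof}
Let $p_\Sigma$ be the density of $R$, and let $\nabla$ be the $\nu\times q$ matrix of derivatives in $R$. In this proof $D$ acts on $\Sigma$. The characteristic function of $R$ is $\exp\{-\tr(\Sigma\xi\t\xi)/2\}$, so for every polynomial $Q$,
\begin{equation}\label{heat}
Q(D)p_\Sigma=Q(\nabla\t\nabla/2)p_\Sigma .
\end{equation}
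Fix a set $J$ of $\nu+1$ indices, and use a subscript $J$ for principal submatrices. Since $\xi\t\xi$ has rank at most $\nu$, we have $\det(D_J)p_\Sigma=0$. In an exponential family we may differentiate under the integral. Hence $\det(D_J)$ annihilates both $h$ and $\tr(\Sigma h)$. Because $\Sigma$ enters the product linearly, Leibniz's rule gives
\[
0=\det(D_J)\tr(\Sigma h)=\tr\{\Sigma\det(D_J)h\}+\tr\{\adj(D_J)h_J\}=\tr\{\adj(D_J)h_J\}.
\]

Apply $\adj(D_J)$ to this identity, set $\Sigma=\sigma^2I$ and use \eqref{heat}. We obtain
\[
\int\{\Lambda(\nabla)p_{\sigma^2I}\}(R)\,\bigl[\gamma_J(\|R\|^2)\bigr]\,\dd R=0,\qquad
\Lambda(\xi)[A]=\adj\{(\xi\t\xi)_J\}\,\tr\bigl(\adj\{(\xi\t\xi)_J\}A\bigr).
\]
Here $\Lambda(\xi)$ is a linear map on symmetric matrices of order $\nu+1$, and is homogeneous of degree $4\nu$ in $\xi$. Both $p_{\sigma^2I}$ and $\gamma_J(\|R\|^2)$ are invariant under all rotations of $\R^{\nu q}$. We may therefore replace $\Lambda(\nabla)$ by its rotational average $\bar\Lambda\Delta^{2\nu}$, where $\bar\Lambda$ is the mean of $\Lambda$ on the unit sphere and $\Delta$ is the Laplacian.

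The map $\bar\Lambda$ is injective. Indeed, $\langle A,\bar\Lambda[A]\rangle$ is the spherical mean of the square of $\tr(\adj\{(\xi\t\xi)_J\}A)$. If this mean is zero, the trace vanishes for all $\xi$. Given a unit vector $z\in\R^{\nu+1}$, choose $\xi$ with $(\xi\t\xi)_J=I-zz\t$. The adjugate is then $zz\t$, so $z\t Az=0$. Thus $A=0$.

Since $\Delta p_{\sigma^2I}=2\,\partial p_{\sigma^2I}/\partial(\sigma^2)$, the derivative of order $2\nu$ of $h_J(\sigma^2I)$ in $\sigma^2$ vanishes. So $h_J(\sigma^2I)$ is a bounded polynomial on $(0,\infty)$, and hence constant. By completeness of the family $\sigma^2\chi^2_N$, $\gamma_J$ is constant almost everywhere. As $\nu+1\ge2$, every entry of $\gamma$ lies in some $\gamma_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Sufficiency is Theorem \ref{th:main}. Conversely, suppose that $W(H,R)$ is unbiased.

\emph{Step 1: identification.} Fix $\Sigma$. Let $W_\Sigma(H)$ be the expectation of $W$ over $R$, let $g$ be as in \eqref{avg}, and let $p_\Theta$ be the density of $H$. Unbiasedness says that
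\[
\int W_\Sigma\,p_\Theta=-\int\langle F_g\Sigma,\nabla p_\Theta\rangle\qquad\text{for all }\Theta .
\]
Hence the distribution
\[
p_0\{W_\Sigma-\dv(F_g\Sigma)\}=p_0W_\Sigma+\langle F_g\Sigma,\nabla p_0\rangle-\dv(p_0F_g\Sigma)
\]
has zero Laplace transform at all real arguments. The functions $p_0W_\Sigma$, $\langle F_g\Sigma,\nabla p_0\rangle$ and $p_0F_g\Sigma$ have all exponential moments. The transform is therefore entire, and the Fourier transform vanishes too. Consequently,
\begin{equation}\label{ident}
\dv(F_g\Sigma)=W_\Sigma\in L^1_{\rm loc}(\R^{m\times q}).
\end{equation}

\emph{Step 2: transversality.} For (a), take $\Sigma$ not proportional to $I$; if $q=1$, take any $\Sigma$. Its orthogonal conjugates share the density $f_\Sigma$, and so share $g$. They also span the symmetric matrices, since their differences span the traceless ones. By \eqref{ident}, $\dv(F_gA)$ is locally integrable for every symmetric $A$. By \eqref{div}, the matrix distribution $\sum_k(d_k\partial_kg_k)v_kv_k\t$ is locally integrable on $\Omega$. Multiply it by the smooth matrix $v_kv_k\t$ and take the trace. Since $H\mapsto d$ is a submersion of $\Omega$ onto $\W$, each $d_k\partial_kg_k$ is locally integrable on $\W$.

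Now $d_k\partial_kg_k$ is the marginal of $f_\Sigma\mu_k$ on $\W$; see the derivation of \eqref{rep} in the Appendix. Let $\mathcal N\subset\W$ be a bounded Borel null set. By (A), $\mu_k(\mathcal N\times\dd t)=\zeta(t)\,\dd t$ with $\zeta$ bounded, and we have shown that $\E_\Sigma\zeta(T)=0$. By continuity this also holds at every $\Sigma=\sigma^2I$. Completeness gives $\zeta=0$ almost everywhere. The same argument applies to all Borel subsets of $\mathcal N$, so $|\mu_k|(\mathcal N\times(0,\infty))=0$. Thus $\mu_k$ is transversal.

For (b), equations \eqref{ident} and \eqref{div} show directly that $\sum_kd_k\partial_kg_k$ is locally integrable. Applying the preceding paragraph to $\sum_k\mu_k$ proves (b).

\emph{Step 3: the case $\nu<q$ in (a).} Let $\varphi\in C_c^\infty(\R^{m\times q})$, and let $\gamma(t)$ be the symmetric part of $-\int F_{s(\cdot,t)}\t\nabla\varphi\,\dd H$. This function is bounded. By \eqref{ident}, the statistic $\int\varphi(H)W(H,R)\,\dd H$ is unbiased for $\tr\{\Sigma\,\E_\Sigma\gamma(T)\}$. Proposition \ref{pr:no} shows that $\gamma$ is constant almost everywhere.

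Take any integrable $f$ with $\int f=0$, and now put $g_k=\int s_k(\cdot,t)f(t)\,\dd t$. Then $\int\langle F_gA,\nabla\varphi\rangle=0$ for all symmetric $A$ and all test functions $\varphi$. As $F_g$ grows at most linearly, we may take $\varphi=\exp(-\tr KH\t H)$ with $K\succ0$. This gives $\tr(AQK)=0$, where
\[
Q=\int\sum_kg_k(d)\,d_k^2\,v_kv_k\t\,e^{-\tr KH\t H}\,\dd H .
\]
Choosing $A=Q$ shows that $Q=0$. The sum in the integrand is a function of $H\t H$, so uniqueness of Laplace transforms gives $g=0$ almost everywhere. Let $f$ range over differences of uniform densities on intervals with rational endpoints. It follows that the weights are free of $T$.

Finally, each rule in \eqref{crit} selects $\rb$ for small $t$, and prefers $0$ to $\rb$ for large $t$. Its weights are therefore not free of $T$. Together with Corollary \ref{co:select}, this proves the last assertion.
\end{proof}

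\section{The maximum likelihood estimator}\label{sec:ml}

When $\Sigma$ is unknown, one may prefer the maximum likelihood estimator of \citet{And51}, which lies outside \eqref{class}. Choose an orthonormal basis $a_1,\dots,a_q$ of the column space of $Y$ such that $a_k\t\Pi a_l=c_k^2\delta_{kl}$, with $c_1\ge\dots\ge c_q\ge0$. The $c_k$ are the sample canonical correlations. Put $b_k=Y\t a_k$, and let $b^1,\dots,b^q$ be the dual basis, so that $b_k\t b^l=\delta_{kl}$. Consider
\begin{equation}\label{ml}
\tilde Y=\sum_{k=1}^{\rb}s_k(c_1,\dots,c_{\rb})\,\Pi a_kb_k\t .
\end{equation}
The weights $1(k\le r)$ give the maximum likelihood fit of rank $r$. Selecting $r$ by sequential likelihood ratio tests, AIC or BIC again gives a fit of this form. Here the weights need no regularity at all.

\begin{thm}\label{th:ml}
Let $\nu\ge q+1$, and let the $s_k$ in \eqref{ml} be bounded Borel functions. Then
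\begin{equation}\label{mlid}
\omega=\tr(\Sigma\,\E J)-\E\sum_{k=1}^{\rb}s_k(1-c_k^2)\|b_k\|^2,\qquad
J=\sum_{k=1}^{\rb}s_k\{I+(n-q)b^kb_k\t\}.
\end{equation}
There is a function $u(H,S)$, supported on $S\succeq0$, such that for almost every $H$ and all $K\succ0$,
\begin{equation}\label{mlinv}
\int e^{-\tr KS}u\,\dd S=\tfrac12\tr\Bigl(K^{-1}\int e^{-\tr KS}Jw\,\dd S\Bigr).
\end{equation}
The statistic $u/w-\sum_ks_k(1-c_k^2)\|b_k\|^2$ is unbiased for $\omega$ for all $B$ and all $\Sigma\succ0$.
\end{thm}

\section{Concluding remarks}\label{sec:end}

We have extended the exact degrees of freedom formula for reduced rank regression to a selected rank and an unknown error covariance, and have characterized when such an extension is possible. The jumps caused by the usual criteria can be handled because their location moves with the residual sum of squares. One residual degree of freedom is enough for spherical errors, while $q$ are necessary and sufficient for a general covariance.

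Several questions remain. The results assume Gaussian errors and $n>\mathrm{rank}(X)$, and they give no bound on the variance of the estimators. Formula \eqref{closed} is elementary, but the kernel \eqref{kernel} involves an integral over a sphere, and \eqref{mlinv} requires a Laplace inversion. We have not studied their numerical evaluation. We also do not know whether Theorem \ref{th:ml} holds at $\nu=q$.

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{pr:stein}}

On $\Omega$, each $d_k^2$ with $k\le\rb$ is a simple eigenvalue of $H\t H$. As in \citet{MCWZ}, differentiating the eigenvalue equation gives
\[
\nabla d_k=\frac{Hv_kv_k\t}{d_k},\qquad
\frac{\partial v_k}{\partial h_{ij}}=\sum_{l\ne k}\frac{(Hv_l)_i(v_k)_j+(Hv_k)_i(v_l)_j}{d_k^2-d_l^2}\,v_l .
\]
The vectors $Hv_l$ are orthogonal with lengths $d_l$. Therefore
\begin{align*}
\dv(Hv_kv_k\t A)
&=m\,v_k\t Av_k+\sum_{l\ne k}\frac{\langle Hv_lv_k\t+Hv_kv_l\t,\,(Hv_lv_k\t+Hv_kv_l\t)A\rangle}{d_k^2-d_l^2}\\
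&=m\,v_k\t Av_k+\sum_{l\ne k}\frac{d_l^2\,v_k\t Av_k+d_k^2\,v_l\t Av_l}{d_k^2-d_l^2}=\tr(C_kA).
\end{align*}
Also $\langle\nabla d_l,Hv_kv_k\t A\rangle=\delta_{kl}\,d_k\,v_k\t Av_k$. This proves \eqref{div} for smooth $g$. The general case follows by mollification, since composition with the submersion $H\mapsto d$ is continuous on distributions.

The density $p$ of $H$ is at most $Ce^{-c\|H\|^2}$. The Jacobian of the singular value decomposition is proportional to $\prod_{k<l\le\rb}(d_k^2-d_l^2)\prod_{k\le\rb}d_k^{|m-q|}$. Hence the density $\psi$ of $d$ satisfies
\begin{equation}\label{dens}
\psi(d)\le Ce^{-c\|d\|^2}\min\{1,\,d_1-d_2,\,\dots,\,d_{\rb-1}-d_{\rb}\}.
\end{equation}
So $G=1+\sum_{l<\rb}d_1/(d_l-d_{l+1})$ has finite mean. Since $\|C_k\|\le CG$, so does $\|C_k\|$.

Let $\eta$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. With $d_{\rb+1}=0$, put
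\[
\chi_\epsilon=\{1-\eta(\epsilon d_1)\}\prod_{l=1}^{\rb}\eta\Bigl(\frac{d_l-d_{l+1}}\epsilon\Bigr).
\]
Then $\chi_\epsilon p\in C_c^\infty(\Omega)$. Testing \eqref{div} against it and using $\nabla p=-(H-\Theta)\Sigma^{-1}p$ gives
\[
\E\{\chi_\epsilon\dv(F_g\Sigma)\}=\E\{\chi_\epsilon\langle F_g,H-\Theta\rangle\}-\E\sum_kg_k\,(d_k\partial_k\chi_\epsilon)\,v_k\t\Sigma v_k .
\]
Since $y\eta'(y)$ is bounded, $|d_k\partial_k\chi_\epsilon|\le CG$ uniformly in $\epsilon$. Near any given point of $\Omega$, $\chi_\epsilon=1$ for all small $\epsilon$. Dominated convergence finishes the proof.

\subsection*{Derivation of Equation \eqref{rep}}

Summing (A) over the shells $j\le d_1<j+1$ and using \eqref{dens}, we get
\begin{equation}\label{fub}
\int\psi(d)\,\phi(t)\,\dd|\mu_k|\le C\int_0^\infty\phi(t)\,\dd t
\qquad\text{for every Borel }\phi\ge0 .
\end{equation}
If $g_k=\int s_k(\cdot,t)f(t)\,\dd t$, then $d_k\partial_kg_k$ is the marginal of $f\mu_k$ on $\W$. For $f\in C_c^\infty(0,\infty)$ this is the definition of $\mu_k$, and it extends to $f\in L^1$ by (A). When $\mu_k$ is transversal, the marginal has density $\int f(t)\mu_k(d;\dd t)$. By \eqref{fub}, this density has finite absolute expectation. Taking $f=f_\Sigma$ and applying Proposition \ref{pr:stein} to \eqref{avg} gives \eqref{rep}.

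For $\Sigma=\sigma^2I$, the derivatives enter \eqref{div} only through their sum. The same argument then needs only $\mu=\sum_k\mu_k$ to be transversal, and gives
\begin{equation}\label{repsph}
\omega=\E\left[\sum_k\tr C_k\int s_k(d,t)\,\sigma^2f_\Sigma(t)\,\dd t+\int\sigma^2f_\Sigma(t)\,\mu(d;\dd t)\right].
\end{equation}

\subsection*{Proof of Theorem \ref{th:kernel}}

For $y=(Z,R)\in\R^{2\times q}\times\R^{\nu\times q}$, put
\[
\Psi(y)=(\|Z\|^2,\ Z\t Z+R\t R).
\]
This is a proper polynomial map into a space of dimension $b=1+q(q+1)/2$. The measure $w(S)\,\dd S$ is the image of $\pi^{-\nu q/2}\dd R$ under $R\mapsto R\t R$. Polar coordinates in $Z$ then show that $\Phi$ is the density of the image of $\pi^{-(\nu+2)q/2}\dd y$ under $\Psi$.

Let $K$ and $K+uI$ be symmetric with positive definite real parts. On the range of $\Psi$, the function $e^{-ux-\tr KS}$ decays exponentially. A Gaussian integral shows that the Laplace transform of $\Phi$ is $\det(K+uI)^{-1}(\det K)^{-\nu/2}$. Applying $\adj(D+I\partial_x)$ multiplies it by $\adj(K+uI)$. Thus, in the sense of distributions,
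\begin{equation}\label{lap}
\iint e^{-ux-\tr KS}\,U(x,S)\,\dd x\,\dd S=(K+uI)^{-1}(\det K)^{-\nu/2}.
\end{equation}

\emph{Step 1: a Fourier bound.} Let $V=e^{-\tr S}U$. By \eqref{lap}, its Fourier transform at real $\eta$ and real symmetric $\xi$ is
\[
\widehat V(\eta,\xi)=\{(1+i\eta)I+i\xi\}^{-1}\det(I+i\xi)^{-\nu/2}.
\]
If $\xi$ has eigenvalues $\xi_j$, then $\int\|\widehat V\|^2\dd\eta=q\pi\prod_j(1+\xi_j^2)^{-\nu/2}$. The Jacobian of the eigenvalue decomposition satisfies $\prod_{j<l}|\xi_j-\xi_l|\le\prod_j(1+\xi_j^2)^{(q-1)/2}$. Hence, for $\epsilon\ge0$,
\begin{equation}\label{sob}
\iint\frac{\|\widehat V\|^2\,\dd\eta\,\dd\xi}{(1+\eta^2+\|\xi\|^2)^{\epsilon}}
\le C\left\{\int_{\R}(1+z^2)^{-(\nu-q+1)/2-\epsilon/q}\,\dd z\right\}^q .
\end{equation}
If $\nu>q$, this is finite at $\epsilon=0$, so $V\in L^2$. If $\nu=q$, the bound is finite only for $\epsilon>0$, and local integrability needs the next two steps. They are valid for all $\nu\ge q$.

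\emph{Step 2: bounds off a hypersurface.} We use the standard device of lifting vector fields. The critical values of a complex polynomial map lie in the zero set of a nonzero polynomial \citep[Proposition III.10.6]{Har77}. Let $P_0$ be such a polynomial for the complexification of $\Psi$. By the Nullstellensatz, a power of $P_0\circ\Psi$ belongs to the ideal generated by the $b\times b$ minors of the Jacobian $\Psi'$. Multiplying by the conjugate polynomial and taking real parts, we get a nonzero real polynomial $P$ such that $P\circ\Psi$ is a combination of these minors with real polynomial coefficients. By Cramer's rule there are polynomial vector fields $\mathcal X_i$ with
\[
\Psi'\mathcal X_i=(P\circ\Psi)\,\mathbf e_i,\qquad i=1,\dots,b,
\]
where the $\mathbf e_i$ are the coordinate vectors.

For a polynomial $f$, let $\Phi_f$ be the density of the image of $f(y)\,\dd y$ under $\Psi$. Since $\Psi$ is proper, $|\Phi_f|\le C\Phi$ on each compact set. The space $\mathcal M$ of all $\Phi_f$ thus consists of locally integrable functions. It contains $\Phi$ and is closed under multiplication by polynomials. Write $\partial_i$ for the coordinate derivatives in $(x,S)$. For a test function $\varphi$,
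\[
\int P\,\Phi_f\,\partial_i\varphi=\int f\,\mathcal X_i\cdot\nabla(\varphi\circ\Psi)\,\dd y=-\int\Phi_{\dv(f\mathcal X_i)}\,\varphi .
\]
So $\mathcal M$ is closed under $F\mapsto\partial_i(PF)$, and hence under $P\partial_i$. The identity
\[
P^{j+1}\partial_iF=P\partial_i(P^jF)-j(\partial_iP)P^jF
\]
now shows by induction that $P^{|\gamma|}\partial^\gamma\Phi\in\mathcal M$ for every multi-index $\gamma$.

By Sobolev embedding, $\Phi$ is smooth on $\{P\ne0\}$. With $L=q+b+1$, Leibniz's rule shows that all derivatives of $P^LV$ of order at most $b+2$ are locally integrable. So $P^LV$ is $C^1$, and on every bounded set,
\begin{equation}\label{grad}
\|\nabla V\|\le C|P|^{-L-1}\qquad\text{where }P\ne0 .
\end{equation}

\emph{Step 3: local integrability.} Let $\varphi_h$ be a standard mollifier supported in the ball of radius $h$, and put $V_h=V*(\varphi_h-\varphi_{2h})$. By \eqref{sob} and Plancherel's theorem, $\|V_h\|_{L^2}\le C_\epsilon h^{-\epsilon}$ for all $\epsilon>0$ and $h\le1$.

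Fix a ball $\mathcal B$, and let $\mathcal B_h=\mathcal B\cap\{|P|\le h^{1/(2L+2)}\}$. For a nonconstant polynomial $P$, the set $\mathcal B\cap\{|P|\le a\}$ has measure at most $Ca^{1/\deg P}$ \citep{CW01}. Thus $|\mathcal B_h|\le Ch^c$ for some $c>0$; this is trivial if $P$ is constant.

For small $h$, we have $|P|\ge\frac12h^{1/(2L+2)}$ within distance $2h$ of $\mathcal B\setminus\mathcal B_h$. Since $\varphi_h-\varphi_{2h}$ has integral zero, \eqref{grad} gives $\|V_h\|\le Ch^{1/2}$ on $\mathcal B\setminus\mathcal B_h$. Applying the Cauchy--Schwarz inequality on $\mathcal B_h$, we obtain
\[
\|V_h\|_{L^1(\mathcal B)}\le Ch^{1/2}+C_\epsilon h^{c/2-\epsilon}.
\]
For $\epsilon<c/2$ this is summable over $h=2^{-j}$. Hence $V*\varphi_{2^{-j}}$ converges in $L^1(\mathcal B)$. Its limit is $V$, so $U$ is locally integrable.

\emph{Step 4: the expectation.} The function $U$ is homogeneous in $(x,S)$, because $\Phi$ and the differential operator are. The integral of $\|U\|$ over a ball therefore grows polynomially with the radius. As $S\succeq0$ and $0\le x\le\tr S$ on its support, with $K=\Sigma^{-1}/2$ we have
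\[
\int_0^\infty\E\|M(T-t,S)\|\,\dd t=\tfrac12(\det K)^{\nu/2}\iint e^{-\tr KS}\|U\|\,\dd x\,\dd S<\infty .
\]
For $z\ge0$, apply \eqref{lap} with $K+zI$ in place of $K$ and $u=-z$:
\begin{align*}
\int_0^\infty e^{-zt}\,\E M(T-t,S)\,\dd t
&=\tfrac12(\det K)^{\nu/2}\iint e^{zx-\tr(K+zI)S}\,U\,\dd x\,\dd S\\
&=\tfrac12K^{-1}\Bigl\{\frac{\det K}{\det(K+zI)}\Bigr\}^{\nu/2}=\Sigma\,\E e^{-zT}.
\end{align*}
The result follows from uniqueness of Laplace transforms.

\subsection*{Proof of Theorem \ref{th:main}}

(a) The function $\phi(t)=\E\|M(T-t,S)\|$ is integrable by Theorem \ref{th:kernel}. Since $H$ and $S$ are independent, \eqref{fub} and $\E\|C_k\|<\infty$ show that the integrals in \eqref{main} converge absolutely almost surely and have finite absolute expectation. We may therefore take the expectation over $S$ first. This replaces $M(T-t,S)$ by $\Sigma f_\Sigma(t)$ outside a null set of $t$, which by (A) carries no $|\mu_k|$-mass. The result is \eqref{rep}.

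(b) Here $g_k=s_k$ in \eqref{avg}, and \eqref{rep} becomes
\[
\omega=\E\sum_k\{s_k\tr(C_k\Sigma)+(d_k\partial_ks_k)\,v_k\t\Sigma v_k\}.
\]
The matrix $S/\nu$ has mean $\Sigma$ and is independent of $H$.

(c) Let $\kappa(t,T)=\frac12(t/T)^{N/2-1}1(t<T)$. Since $f_\Sigma(t)\propto t^{N/2-1}e^{-t/(2\sigma^2)}$,
\[
\E\kappa(t,T)=\tfrac12f_\Sigma(t)\int_t^\infty e^{-(y-t)/(2\sigma^2)}\,\dd y=\sigma^2f_\Sigma(t).
\]
As in (a), replacing $\sigma^2f_\Sigma(t)$ by $\kappa(t,T)$ inside the expectation in \eqref{repsph} gives an unbiased estimator. It equals \eqref{sph}, because $\int s_k(d,t)\kappa(t,T)\,\dd t=\hat\sigma^2\bar s_k$.

\subsection*{Proof of Corollary \ref{co:select}}

Fix $t$ and all coordinates of $d$ except $d_k$. For the first, second and fourth criteria, the difference between the values at two ranks is a rational function of $d_k$ of bounded degree. For BIC, the difference of the logarithms has a derivative of this kind, so Rolle's theorem applies. Each difference thus vanishes identically or has a bounded number of zeros and poles. It follows that $\hat r$ changes a bounded number of times, which proves (A).

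For every criterion, either $\beta_r=\rho_r$ for all $r$ or $\beta_r/\alpha_r=\rho_r$ for all $r$. The $\rho_r$ are strictly decreasing, so no two lines coincide at any $d\in\W$. At a positive breakpoint of the lower envelope, the slope falls and the intercept rises. Hence $\rho_r$ rises, and $r_j^+<r_j^-$.

Fix $(d_0,t_0)$ with $t_0>0$. Near this point, only ranks that minimize the criterion at the point can be selected. This excludes any rank at a pole of GCV, because the value at $r=\rb$ is finite. The lines of the remaining ranks are distinct and meet at $t_0$, so their slopes differ. Locally, therefore, $s_k$ agrees almost everywhere with a polynomial in finitely many indicators $1\{t<\tau(d)\}$, with each $\tau$ real analytic.

The derivative of such an indicator in $d_k$ is $\partial_k\tau(d)\,\delta_{\tau(d)}(\dd t)$ times Lebesgue measure in $d$, which is transversal. The variation measure of a product of indicators is at most the sum of their variation measures. So $\mu_k$ is transversal.

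Two analytic graphs over a ball either coincide or meet only over a relatively closed null set. By transversality, such null sets contribute nothing. Elsewhere we differentiate a single step, and obtain
\[
\mu_k(d;\dd t)=d_k\sum_j1(r_j^+<k\le r_j^-)\,(\partial_k\tau_j)\,\delta_{\tau_j}(\dd t).
\]
Substitution in \eqref{main} gives the first formula. For the second, note that
\[
\bar s_k=1(k\le\hat r)+\sum_{\tau_j<T}1(r_j^+<k\le r_j^-)\Bigl(\frac{\tau_j}T\Bigr)^{N/2},
\]
and use \eqref{sph} together with $\sum_{k\le r}\tr C_k=\dfh(r)$.

\subsection*{Proof of Theorem \ref{th:ml}}

Let $\mathcal L$ be the column space of $Y$. The $c_k$ depend only on $\mathcal L$, and the $a_k$ can be chosen as measurable functions of $\mathcal L$. Let $G$ be the $q\times q$ matrix with rows $b_k\t$, so that $Y=(a_1,\dots,a_q)G$. The linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{SW08} states that $\dd Y=C|\det G|^{n-q}\,\dd G\,\dd\mathcal L$, where $\dd\mathcal L$ is the invariant measure on $q$-dimensional subspaces. With $\theta_k=(XB)\t a_k$, the conditional density of $G$ given $\mathcal L$ is therefore proportional to
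\[
|\det G|^{n-q}\prod_{k=1}^q\exp\{-\tfrac12(b_k-\theta_k)\t\Sigma^{-1}(b_k-\theta_k)\}.
\]
This density is $C^1$, since $n-q\ge2$. The gradient of $\log|\det G|$ in $b_k$ is $b^k$. Integrating the vector field $\Sigma b_k$ by parts gives
\[
\E\{b_k\t(b_k-\theta_k)\mid\mathcal L\}=\tr\Sigma+(n-q)\,\E(b_k\t\Sigma b^k\mid\mathcal L).
\]
Moreover,
\[
\langle\Pi a_kb_k\t,\,Y-XB\rangle=b_k\t(b_k-\theta_k)-(1-c_k^2)\|b_k\|^2 .
\]
The weights are functions of $\mathcal L$, so \eqref{mlid} follows. All terms are integrable, because
\begin{equation}\label{cond}
\|b^kb_k\t\|^2\le\tr(Y\t Y)\tr\{(Y\t Y)^{-1}\},
\end{equation}
Gaussian tails absorb polynomial factors, and an inverse Wishart matrix with at least $q+2$ degrees of freedom has finite mean.

Next, $Y\t Y=H\t H+S$, $H\t Hb^k=c_k^2Y\t Yb^k$ and $b_k=Y\t Yb^k$. The roots $c_1^2,\dots,c_{\rb}^2$ are almost surely simple, so $J$ is a function of $(H,S)$. For $\epsilon>0$, put
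\[
A_\epsilon(H)^2=\int\|J\|^2w^2e^{-2\epsilon\tr S}\,\dd S .
\]
Since $\nu\ge q+1$, $w$ is bounded by a polynomial. Also, $e^{-c\tr S}\,\dd S$ on $S\succ0$ is proportional to a Wishart law with $q+1$ degrees of freedom. By \eqref{cond}, $\E A_\epsilon^2\le C\,\E\tr S_0^{-1}$, where $S_0$ is central Wishart with $m+q+1\ge q+2$ degrees of freedom. So $\E A_\epsilon^2<\infty$.

We use the Paley--Wiener theorem for cones \citep[Chapter III, Theorem 3.1]{SW71}. It states that, up to a constant factor, the Laplace transform is an isometry from $L^2(\{S\succeq0\})$ onto the holomorphic functions $F$ on $\{\mathrm{Re}\,K\succ0\}$ with finite squared norm $\sup_{K_0\succ0}\int|F(K_0+i\xi)|^2\dd\xi$.

On this domain, $(K+\epsilon I)^{-1}$ is holomorphic with operator norm at most $1/\epsilon$. Multiply the transform of $e^{-\epsilon\tr S}Jw$ by $(K+\epsilon I)^{-1}/2$, take the trace and invert. This gives a function $u(H,\cdot)$, supported on $S\succeq0$, that satisfies \eqref{mlinv} for $K\succ\epsilon I$, with
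\[
\|e^{-\epsilon\tr S}u(H,\cdot)\|_{L^2}\le CA_\epsilon(H)/\epsilon .
\]
By uniqueness of Laplace transforms, $u$ does not depend on $\epsilon$. It has a jointly measurable version, since it is obtained by applying a bounded operator on $L^2$ to a measurable function of $H$.

Finally, take $K=\Sigma^{-1}/2$ and $\epsilon$ smaller than its least eigenvalue. The Cauchy--Schwarz inequality gives $\E|u/w|\le C\,\E A_\epsilon<\infty$. Multiplying \eqref{mlinv} by $(\det K)^{\nu/2}$ and averaging over $H$ gives $\E(u/w)=\tr(\Sigma\,\E J)$. With \eqref{mlid}, this proves the theorem.

\end{document}
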